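# Maximum Entropy Planning Is Optimal on Deep Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax backups are usually treated as an approximation: they solve a regularized problem, so finding the best action seems to require a vanishing temperature. We show that on the random trees used to benchmark Monte-Carlo Tree Search, a softmax backup at one fixed positive temperature is what the *unregularized* problem calls for. Among all continuous backup rules that commute with adding a constant, it is the only one for which deeper lookahead approaches the best attainable error. At this temperature, Maximum Entropy for Tree Search (MENTS) converges at the optimal rate among all planners. Its excess error after $t$ simulations is $(\kappa+o(1))/\log t$, and no planner has a smaller constant. Finally, we determine the limiting optimal error for every joint growth of the budget $t$ and the depth $d$. It falls from a positive floor to zero on the scale $\log t\asymp\sqrt d$, along an explicit curve, and the search performed by MENTS attains the whole curve.

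## 1 Introduction

A Monte-Carlo Tree Search (MCTS) algorithm must decide which node to expand and how to back up what it finds. UCT [2] backs up averages, and classical search backs up maxima. Xiao, Mei, Huang, Schuurmans and Müller [1] proposed MENTS, which backs up softmax values and samples from the corresponding Boltzmann policy. They proved that this sampling rule is asymptotically optimal for estimating the softmax value of a bandit. They also observed that MENTS beats UCT on synthetic trees with random edge rewards, especially on the larger ones.

Existing theory does not explain this advantage. The exponential convergence guarantee of [1] fixes the tree and lets the budget grow, whereas a planner normally sees a negligible part of its tree. The guarantee also needs a temperature so small that regularization cannot change the best action. At larger temperatures MENTS can converge to a wrong action [4]. This leaves open whether softmax backups are better than the alternatives for the original objective, and how much any other planner could improve on them.

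We answer both questions for the synthetic tree model, with rewards observed on expansion. We first characterize the softmax backup, together with its temperature, as the only consistent backup rule in deep trees. We then prove a lower bound for all adaptive planners and show that MENTS matches it, including the leading constant. Last, we let the budget grow with the depth and find the exact limiting trade-off between search effort and error. The proofs use published limit theorems for branching random walks, which are stated in Section 2.3.

## 2 Background

### 2.1 Online Planning in the Synthetic Tree

Consider the infinite $k$-ary tree, with $k\ge2$. The edge into a node $u$ carries a reward $\xi_u$. The rewards are i.i.d. with $\mathbb E e^{\lambda\xi}<\infty$ for all real $\lambda$. They have a bounded density, which is positive on an interval $I$, possibly unbounded, and zero outside it. Uniform and Gaussian rewards both qualify.

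Write $|u|$ for the level of $u$ and $S(u)$ for the total reward on the path to $u$. In the problem of depth $d$, the nodes at level $d$ are leaves. The *optimal leaf* maximizes $S$, and the *optimal action* $a^*$ is the child of the root that leads to it.

A planner knows $k$, $d$ and the reward distribution, and may randomize. It starts from the root. *Expanding* a known node reveals its children and their rewards. The known but unexpanded nodes form the *frontier*. Given the history, the subtrees below the frontier nodes are independent and have their prior distribution.

After at most $t$ expansions the planner recommends an action $\hat a$. Let $\mathcal E^*(t,d)$ be the infimum of $\mathbb P(\hat a\ne a^*)$ over all planners, where the probability includes the draw of the tree.

### 2.2 Softmax Backups and MENTS

Let $\psi(\lambda)=\log(k\,\mathbb Ee^{\lambda\xi})$. On $[0,\infty)$, the function $\lambda\psi'(\lambda)-\psi(\lambda)$ increases strictly from $-\log k$ to $\infty$. Let $\beta$ be its zero, and put
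$$\tau=1/\beta,\qquad \sigma^2=\beta^2\psi''(\beta),\qquad \mathcal F_\tau(q)=\tau\log\sum_a e^{q_a/\tau}.$$
We call $\tau$ the *critical temperature*. It depends on neither $t$ nor $d$. For standard Gaussian rewards, $\tau=(2\log k)^{-1/2}$.

We use MENTS at temperature $\tau$, with its forced exploration parameter set to zero. A frontier node $u$ is evaluated by $V(u)=(d-|u|)\tau\psi(\beta)$, which depends only on its level. An expanded node $u$ with children $v$ has
$$Q(u,v)=\xi_v+V(v),\qquad V(u)=\mathcal F_\tau(Q(u,\cdot)).$$
Each simulation descends from the root, choosing $v$ with probability $e^{(Q(u,v)-V(u))/\tau}$. It expands the frontier node it reaches, unless that node is a leaf. After $t$ simulations, MENTS recommends the root action with the largest $Q$.

Define
$$X(u)=|u|\psi(\beta)-\beta S(u),\qquad w(u)=e^{-X(u)}.$$
The selection probabilities telescope, so a simulation reaches the frontier node $u$ with probability proportional to $w(u)$. Let $W_a$ be the total frontier weight in the subtree of action $a$, and let $W=\sum_aW_a$. The root policy of MENTS is $\hat\pi_a=W_a/W$, and its recommendation maximizes $\hat\pi_a$. An expansion preserves weight in expectation, so $W$ is a martingale of mean one.

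### 2.3 Branching Random Walks

The process $X$ is a branching random walk in the boundary case [7]. The many-to-one identity says that
$$\mathbb E\sum_{|u|=n}w(u)f(\text{values of }X\text{ on the path to }u)$$
equals the mean of $f$ for an $n$-step random walk. Its steps are centered, have variance $\sigma^2$, and have all exponential moments.

Let $M_d=\min_{|u|=d}X(u)$ and $m_d=\frac32\log d$. Let $H_d$ be the maximum of $X$ along the path to the optimal leaf. We use the following results.

**(B1)** [7, 8, 9] Almost surely $M_n\to\infty$, $\sum_{|u|=n}w(u)\to0$, and $\sum_{|u|=n}X(u)w(u)\to Z\in(0,\infty)$. Also $\sqrt n\sum_{|u|=n}w(u)$ converges in probability to a positive constant times $Z$.

**(B2)** [10] As $x\to\infty$, $\mathbb E[Z;Z\le x]-\log x$ converges and $x\,\mathbb P(Z>x)\to1$.

**(B3)** [8] There is $c_*>0$ such that $\mathbb P(M_d-m_d>y)\to\mathbb E\exp(-c_*Ze^y)$ for every $y$.

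**(B4)** [11] Let $\Theta(x)=1+2\sum_{j\ge1}(1-4j^2x^2)e^{-2j^2x^2}$ be the distribution function of the maximum of a standard Brownian excursion. Then $\mathbb P(H_d\le x\sigma\sqrt d)\to\Theta(x)$ for $x>0$. We also use the conditional estimate from which this is derived in [11]:
$$\lim_{z\to\infty}\limsup_{d\to\infty}\big|\mathbb P(H_d\le x\sigma\sqrt d\mid M_d\le m_d-z)-\Theta(x)\big|=0.$$

**(B5)** [12, 13] Fix $y$. The probability that two leaves with $X\le m_d+y$ have their last common ancestor at a level in $[n,d-n]$ tends to zero as $d\to\infty$ and then $n\to\infty$.

Let $Z_u$ be the analogue of $Z$ for the subtree at $u$. For a root action $a$, put $D_a=w(a)Z_a$. By (B1), $Z=\sum_aD_a$. More generally, if $\mathcal L_a$ is the part of a finite frontier in the subtree of $a$, then
$$D_a=\sum_{u\in\mathcal L_a}w(u)Z_u.\tag{1}$$

## 3 Softmax Values in Deep Trees

We begin with trees that are much deeper than the planner can search. All proofs are in the appendices.

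### 3.1 The Posterior of the Optimal Action

Define the random policy $\pi_a=D_a/Z$. By (B1), it is the limit of the root Boltzmann policy at temperature $\tau$ as the depth grows. Let $\mathcal G_n$ be the information in the first $n$ levels. The following consequence of (B3) is known in substance [13, 14].

**Lemma 1.** *For fixed $n$, almost surely $\mathbb P(a^*=a\mid\mathcal G_n)\to\mathbb E[\pi_a\mid\mathcal G_n]$ as $d\to\infty$.*

Put
$$\mathcal E_\infty=1-\mathbb E\max_a\pi_a>0,\qquad \ell(z,a)=\frac{\max_bz_b-z_a}{\sum_bz_b}.$$
A planner with budget $t$ sees only the first $t$ levels. Hence, uniformly over such planners,
$$\mathbb P(\hat a\ne a^*)=\mathcal E_\infty+\mathbb E\,\ell(D,\hat a)+o(1)\qquad(d\to\infty).\tag{2}$$
We call $\mathbb E\,\ell(D,\hat a)$ the *excess error*. In particular, $\mathcal E^*(t)=\lim_d\mathcal E^*(t,d)$ exists and is at least $\mathcal E_\infty$.

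### 3.2 Softmax: the Only Consistent Backup

A *backup rule* is a continuous map $B:\mathbb R^k\to\mathbb R$ with $B(q+c\mathbf 1)=B(q)+c$. Examples are the average, the maximum, their mixtures [3], softmax at any temperature, and the Tsallis backup [5].

Lookahead $n$ with rule $B$ expands the first $n$ levels and evaluates the frontier by zero. It backs up $V(u)=B((\xi_v+V(v))_v)$ and recommends the action maximizing $\xi_a+V(a)$. The rule is *consistent* if its excess error tends to zero as $n\to\infty$.

**Theorem 1.** *A backup rule is consistent if and only if it equals $\mathcal F_\tau$ plus a constant, where $\tau$ is the critical temperature.*

The objective contains no entropy term. Even so, the maximum backup is inconsistent, and so is every temperature below the critical one.

## 4 Optimality of MENTS

### 4.1 The Optimal Convergence Rate

Let $\Delta_b=\max_a\pi_a-\pi_b$, and define
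$$\kappa=\mathbb E\sum_{b:\,\Delta_b>0}\pi_b\Big[(1+\Delta_b)\log\Big(1+\frac1{\Delta_b}\Big)-1\Big].$$
This constant is positive, and it is finite by Lemma 2 in Appendix B. Our next result applies to every adaptive planner, whatever its selection and backup rules.

**Theorem 2.** $\displaystyle\liminf_{t\to\infty}\,(\mathcal E^*(t)-\mathcal E_\infty)\log t\ge\kappa.$

The proof shows that a frontier of weight $W_b$ hides a large upward revision of $D_b$ with probability proportional to $W_b$. With $O(t)$ frontier nodes, an entropy inequality forces $W_b\ge(1-o(1))D_b/\log t$. Equality requires the frontier weights to be nearly equal on a logarithmic scale, and Boltzmann sampling achieves this.

**Theorem 3.** *Let $\hat a_t$ be the recommendation of MENTS after $t$ simulations. Then, as $t\to\infty$,*
$$\lim_{d\to\infty}\mathbb P(\hat a_t\ne a^*)=\mathcal E_\infty+\frac{\kappa+o(1)}{\log t}.$$

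Selective search is necessary for this rate. Full-width search with $t$ expansions has excess error $\Omega(1/\sqrt{\log t})$ under any recommendation rule (Appendix B.1).

### 4.2 Budgets That Grow with the Depth

To go below $\mathcal E_\infty$, the budget must grow with $d$. Let $U$ be uniform on $[0,1]$. Independently of $U$, draw $\pi$ and then an action $b\sim\pi$. For $\theta\in(0,1]$, put $q=U^{(1-\theta)/\theta}$ and
$$g(\theta)=1-\mathbb E\max_a\big\{q\,\mathbf 1\{a=b\}+(1-q)\pi_a\big\}.$$
Set $g(0)=\mathcal E_\infty$. Then $g$ is continuous, $g(1)=0$, and $0<g<\mathcal E_\infty$ on $(0,1)$.

Let *MENTS-MAP* perform the same simulations as MENTS and then recommend the action with the largest posterior probability.

**Theorem 4.** *Let $t,d\to\infty$ with $\log t/(\sigma\sqrt d)\to x\in[0,\infty]$.*

*(a) The largest probability with which a planner can output the optimal leaf tends to $\Theta(x)$. The best leaf seen by MENTS attains this limit.*

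*(b) $\mathcal E^*(t,d)\to g(\Theta(x))$, and the error of MENTS-MAP has the same limit.*

*Consequently, the error of MENTS-MAP is $\mathcal E^*(t,d)+o(1)$ as $t\to\infty$, uniformly in $d$.*

**Remark.** In deep trees, vanishing error is possible exactly when $\log t/\sqrt d\to\infty$. The experiments in [1] observe noisy leaf returns instead of edge rewards. One such observation can be simulated with $d$ expansions, and $\log(td)=\log t+o(\sqrt d)$. The impossibility statements of Theorem 4 therefore hold under that observation model too. Our upper bounds use the edge rewards.

## 5 Related Work

The analyses of MENTS and its relatives in [1, 4, 5] concern a fixed tree and a growing budget. Grill et al. [6] bound the cost of estimating the regularized value. Greshler et al. [15] prove Bayesian regret bounds for Thompson sampling in trees. Moreno-Bote and Mastrogiuseppe [16] optimize sample allocations in large random trees within a restricted family. None of these identifies an optimal adaptive planner for the unregularized problem. Softmax Bellman equations have been derived from *assumed* Gumbel perturbations [17, 18]. Theorem 1 makes no such assumption.

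Search in trees with random edge rewards goes back to Karp and Pearl [19]. Aldous [20] and Pemantle [21] study paths whose reward per step is nearly optimal. The closest earlier result to Theorem 4 is by Ho and Maillard [22], who prove a stretched-exponential lower bound for approximating low-temperature Gibbs measures. The idea that good paths cross a barrier of height $\sqrt d$, and are therefore hard to find, appears in their work. Part (a) makes this idea sharp using Chen's theorem [11]. Part (b) must also bound what a planner can learn about the root action without finding the optimal leaf.

The critical temperature is the freezing point of Derrida and Spohn [23]. The randomly shifted Gumbel law originates with Lalley and Sellke [14]. The role of rare large contributions to the derivative martingale $Z$ is known from [10, 24, 25], and the exponential clocks used below follow Athreya and Karlin [26]. The new steps here are the characterization of backups, the lower bounds over adaptive frontiers, and the analysis of the frontier that MENTS builds.

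## 6 Conclusion

On deep synthetic trees, the unregularized planning problem determines both the softmax backup and its temperature. At that temperature MENTS has the best possible convergence rate, and its search remains asymptotically optimal as the budget grows with the depth. These results are asymptotic and assume independent rewards with a known distribution. Correlated rewards and learned evaluation functions remain open.

## A Proofs for Softmax Values

### A.1 Proof of Lemma 1

Condition on $\mathcal G_n$. For $|u|=n$, consider the minimum of $e^{X-m_d}$ over the leaves below $u$. These minima are independent. Since $m_d-m_{d-n}\to0$, (B3) shows that they converge in law to $E_u/(c_*w(u)Z_u)$, where the $E_u$ are independent standard exponentials. Given the $Z_u$, the smallest belongs to $u$ with probability $w(u)Z_u/Z$. Sum over the nodes $u$ in the subtree of $a$ and use (1). ∎

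### A.2 Proof of Theorem 1

The policy $\pi$ almost surely has a unique maximizer. A rule is therefore consistent exactly when it selects this maximizer with probability tending to one. The rule $\mathcal F_\tau+c$ ranks actions by their total weight $w$ at level $n$, so it is consistent by (B1).

Conversely, let $B$ be consistent. Let $Y_n$ be the root value under lookahead $n$, and let $Y=\tau\log Z$. Writing $Y(a)=\tau\log Z_a$, equation (1) gives
$$Y=\mathcal F_\tau\big((\xi_a+Y(a))_a\big)-\tau\psi(\beta).\tag{3}$$
If $y$ is in the support of $Y$ and $x\in I$, then (3) puts $y+x-\tau\log\mathbb Ee^{\beta\xi}$ in the support. The number $\tau\log\mathbb Ee^{\beta\xi}$ is interior to $I$. The support is thus both open and closed, so it is $\mathbb R$.

Let $\xi$ be independent of the tree, and let $G,G_n$ be the distribution functions of $\xi+Y$ and $\xi+Y_n$. They share a Lipschitz constant, and $G$ is strictly increasing. Both $U=G(\xi+Y)$ and $U_n=G_n(\xi+Y_n)$ are uniform. The root subtrees are i.i.d., so lookahead $n+1$ selects the maximizer of $\pi$ with probability at most
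$$k\,\mathbb E\min(U,U_n)^{k-1}=1-\tfrac k2\,\mathbb E|U^{k-1}-U_n^{k-1}|.$$
Hence $U_n\to U$ in probability.

Every subsequence has a further subsequence along which this convergence is almost sure. Along it, by Fubini's theorem and the Lipschitz bound, almost every tree satisfies
$$G_n(x+Y_n)\to G(x+Y)\quad\text{for all }x\in I.$$
Take two such trees whose values $Y,Y'$ differ by less than the length of $I$. Choose interior points $x,x'\in I$ with $x+Y=x'+Y'$. For every small $\eta>0$, eventually
$$G_n(x-\eta+Y_n)<G_n(x'+Y_n')<G_n(x+\eta+Y_n).$$
It follows that $(Y_n-Y)-(Y_n'-Y')\to0$. The values of $Y$ on such trees are dense, so a finite chain extends this to any two of them. Thus, with $c_n$ a median of $Y_n-Y$, we have $Y_n-Y-c_n\to0$ in probability along the full sequence.

Put $\mathbf Q=(\xi_a+Y(a))_a$. Continuity and translation equivariance of $B$ give $Y_{n+1}=B(\mathbf Q)+c_n+o_{\mathbb P}(1)$. Equation (3) gives $Y_{n+1}=\mathcal F_\tau(\mathbf Q)-\tau\psi(\beta)+c_{n+1}+o_{\mathbb P}(1)$. So $B(\mathbf Q)-\mathcal F_\tau(\mathbf Q)$ is almost surely constant. The vector $\mathbf Q$ has full support and both functions are continuous, which proves the claim. ∎

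## B Proofs for the Convergence Rate

By (2), we may work on the infinite tree. Put
$$L=\log t,\qquad K=L^{1/3},\qquad R=e^{\sqrt K}.$$
A quantity is *negligible* if it is $O(L^{-m})$ for every $m$. Constants $c,C$ depend only on $k$ and the reward distribution, and $\|\cdot\|$ is the maximum norm. Let $\Delta(z)$ be the gap between the two largest coordinates of $z$.

If $z$ has a unique largest coordinate $a$, define
$$J(z)=\sum_{b\ne a}z_b\int_0^\infty\ell(z+y\mathbf e_b,a)\,\frac{dy}{y^2}.$$
This is invariant under scaling of $z$. For a probability vector, the integral equals
$$\int_{\Delta_b}^\infty\frac{y-\Delta_b}{(1+y)y^2}\,dy=(1+\Delta_b)\log(1+1/\Delta_b)-1.$$
Hence $\kappa=\mathbb EJ(\pi)$. We use three lemmas, proved in B.3.

**Lemma 2.** *We have $\mathbb P(\Delta(\pi)\le x)\le Cx$. For every $m$, $\mathbb P(\log D_a<-y)=O(y^{-m})$ as $y\to\infty$.*

After $t$ simulations of MENTS, put $\gamma_u=w(u)/W$ for each frontier node $u$. Call the history *flat* if
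$$\sum_{u:\ |\log(1/\gamma_u)-L|>2K}\gamma_u\le e^{-K/4}.$$

**Lemma 3.** *The history is flat outside an event of negligible probability.*

**Lemma 4.** *Let $\tilde D=D/(LW)$ and $\varepsilon=C_0K/L$, for a large enough constant $C_0$. The following hold conditionally on a flat history, uniformly over such histories.*

*(i) $\mathbb P(\|\tilde D-\hat\pi\|>x)\le C/(Lx)$ for $\varepsilon\le x\le1$.*

*(ii) For fixed $\eta>0$, if $\Delta(\hat\pi)\ge\eta$, then $L\,\mathbb E\,\ell(D,\hat a_t)=J(\hat\pi)+o(1)$.*

### B.1 Proof of Theorem 2

Take a sequence of budgets attaining the lower limit, with planners whose excess error is within $o(1/L)$ of optimal. Reveal to each planner, in addition, the first $n=\lfloor\log_kt\rfloor$ levels. Its frontier then has at most $2kt$ nodes, all at level at least $n$. By (B1), their largest weight tends to zero almost surely.

The vector $D$ is a limit of $\mathcal G_n$-measurable vectors. Along a subsequence, therefore, its conditional law given the history almost surely converges to the point mass at its realized value $z$. Fix such an outcome, with $z$ having a unique largest coordinate $a$. Treat the frontier weights as deterministic and the $Z_u$ as independent copies of $Z$. By (1), for each $b$,
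$$\sum_{u\in\mathcal L_b}w(u)Z_u\to z_b\quad\text{in probability}.$$

We use the degenerate convergence criterion [27]. If sums of independent, uniformly asymptotically negligible variables converge in probability to a constant, then their largest term tends to zero in probability, and the sum of their means truncated at one converges to that constant. With (B2) and Jensen's inequality, this gives
$$z_b+o(1)=\sum_{u\in\mathcal L_b}w(u)\log\frac1{w(u)}\le W_b\log\frac{2kt}{W_b}.$$
Consequently
$$\liminf LW_b\ge z_b.\tag{4}$$

Recommending an action $b\ne a$ has conditional excess error tending to $\ell(z,b)>0$. Now consider recommending $a$, and fix $0<\delta<\Delta(z)$. The events that $u$ is the only frontier node with $w(u)Z_u>\delta$ are disjoint. The terms other than that of $u$ are independent of $Z_u$. With probability $1-o(1)$, uniformly in $u$, they are all at most $\delta$ and their vector of sums is $z+o(1)$.

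By (B2), $\mathbb P(w(u)Z_u>y)=(1+o(1))w(u)/y$ uniformly in $u$ and $y\ge\delta$. For $b\neq a$, the function $y\mapsto\ell(z+y\mathbf e_b,a)$ is nondecreasing and vanishes on $[0,\delta]$. Summing over $u$, the conditional excess error is at least
$$(1-o(1))\sum_{b\ne a}W_b\int_0^\infty\ell(z+y\mathbf e_b,a)\,\frac{dy}{y^2}.\tag{5}$$
By (4), $L$ times the smallest conditional excess error has lower limit at least $J(z)$. Fatou's lemma proves the theorem. ∎

For full-width search to level $n$, (B1) replaces (4) by $\sqrt n\,W_b\to cz_b$ along a subsequence. Then (5) gives excess error $\Omega(n^{-1/2})$, as claimed in Section 4.1.

### B.2 Proof of Theorem 3

By Theorem 2, only the upper bound remains. By Lemma 3, we may restrict to flat histories.

The loss $\ell(D,\hat a_t)=\ell(\tilde D,\hat a_t)$ is at most $C\min(\|\tilde D-\hat\pi\|,1)$. It vanishes when $\|\tilde D-\hat\pi\|<\Delta(\hat\pi)/2$. Integrating Lemma 4(i) gives
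$$\mathbb E[\ell\mid\text{history}]\le\begin{cases}C\varepsilon,&\Delta(\hat\pi)\le4\varepsilon,\\ CL^{-1}\log(2/\Delta(\hat\pi)),&\Delta(\hat\pi)>4\varepsilon.\end{cases}$$
Lemma 4(i) also shows that $\|\pi-\hat\pi\|\le C\varepsilon$ with conditional probability $1-o(1)$. Thus $\hat\pi\to\pi$ in probability. By Lemma 2,
$$\mathbb P(\text{flat},\ \Delta(\hat\pi)\le x)\le2\,\mathbb P(\Delta(\pi)\le x+C\varepsilon)\le C(x+\varepsilon).$$
For fixed $\eta\in(0,1)$, these bounds give
$$L\,\mathbb E[\ell;\ \text{flat},\ \Delta(\hat\pi)<\eta]\le CL\varepsilon^2+C\eta\log(2/\eta),$$
and $L\varepsilon^2\to0$.

On $\{\Delta(\hat\pi)\ge\eta\}$, apply Lemma 4(ii). The function $J\mathbf 1\{\Delta\ge\eta\}$ is bounded and upper semicontinuous on the simplex. This event therefore contributes at most $\mathbb EJ(\pi)+o(1)$ to $L\,\mathbb E\ell$. Let $t\to\infty$ and then $\eta\to0$. ∎

### B.3 Technical Lemmas

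*Proof of Lemma 2.* If $\Delta(\pi)\le x\le1/(2k)$, then $|\log D_a-\log D_b|\le2kx$ for some $a\ne b$. Each $\log D_a$ is $\beta\xi_a$ plus a variable independent of $\xi_a$. The bounded density gives the first claim.

Let $p(y)=\mathbb P(\log D_a<-y)$. Since $Z\ge\max_aD_a$ and the $D_a$ are i.i.d.,
$$p(y)\le\mathbb P(X(a)>y/2)+p(y/2)^k.$$
For any $\eta>0$ and all large $y$, this is at most $Ce^{-y}+\eta\,p(y/2)$. Iterating with $\eta<2^{-m}$ proves the second claim. ∎

*Proof of Lemma 3.* We embed MENTS in continuous time. Expand the root at time zero. Expand every other node $u$ at time $E_u/w(u)$ after its parent, where the $E_u$ are independent standard exponentials. By memorylessness, the order of expansions is that of MENTS. We first show that the following conditions fail with negligible probability.

1. *After each of the $t$ simulations, $W\le R$ and every $W_a\ge1/R$.* The upper bound is the martingale maximal inequality. For the lower bound, stop when $W_a<1/R$ for the first time. By (B2), $\mathbb E\min(1,sZ)\le Cs\log(2+1/s)$. At the stopping time, (1) and Jensen's inequality give
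$$\mathbb P(D_a>R^{-1/2}\mid\text{history})\le\sum_{u\in\mathcal L_a}\mathbb E\min(1,\sqrt R\,w(u)Z)\le CR^{-1/2}\log(2+kt\sqrt R)=o(1).$$
So we stop with probability at most $2\,\mathbb P(D_a\le R^{-1/2})$, which is negligible by Lemma 2.

2. *Every root action has $|X(a)|\le K/2$.* This follows from the exponential moments.

3. *No node at level $\lfloor L^4\rfloor$ is expanded.* While condition 1 holds, expanded nodes have $X\ge-L$. Each simulation then selects a node with $X>3L$ with probability at most $kt\cdot t^{-3}R$, which is negligible even when summed over $t$ simulations. A centered random walk stays in $[-L,3L]$ for $\lfloor L^4\rfloor$ steps with probability at most $e^{-cL^2}$. By the many-to-one identity, the expected number of nodes at that level with such a path is at most $e^{3L-cL^2}$.

4. *Simulation $t$ occurs at a time $s\ge t/(2R)$. For each $a$, the two consecutive expansions in the subtree of $a$ that enclose $s$ are at most $RL^2$ apart. The same holds for the union of the other subtrees.* In each of these processes, and in the whole process, the waiting times multiplied by the current frontier weight are i.i.d. standard exponentials. Apart from negligible events, the first $t$ are all at most $L^2$ and the first $t-1$ sum to at least $t/2$. Now use condition 1.

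Let $\Omega$ be the intersection of these events. Fix $a$, and let $N$ be the number of the $t$ expansions that fall in its subtree.

Condition on all rewards and clocks except $\xi_a$. Changing $X(a)$ only rescales time in the subtree of $a$. Its expansions occur at times $e^{X(a)}r_1<e^{X(a)}r_2<\cdots$, and those in the other subtrees occur at times $s_1<s_2<\cdots$, with all $r_i$ and $s_i$ fixed. Put $r_0=s_0=0$ and $j=t-1-n$. The event $N=n$ is
$$e^{X(a)}r_n<s_{j+1},\qquad s_j<e^{X(a)}r_{n+1}.$$
It confines $X(a)$ to a fixed interval of length $\log(s_{j+1}/s_j)+\log(r_{n+1}/r_n)$. On $\Omega\cap\{N=n\}$, condition 4 makes this length at most $R^3/t$. Since $X(a)$ has a bounded density, the conditional probability of $\Omega\cap\{N=n\}$ is at most $CR^3/t$, for every $n$.

Let $\mathcal S$ be the set of nodes $u$ in the subtree of $a$ with $|u|\le L^4$ and $X(u)-X(a)<L-K/2$. The many-to-one identity gives $\mathbb E|\mathcal S|\le L^4e^{L-K/2}$.

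Let $\Phi_n$ be the fraction of this subtree's frontier weight that lies in $\mathcal S$ after $n$ of its own expansions. It does not depend on $\xi_a$. It is also the probability, given the subtree's own history, that its next expansion lies in $\mathcal S$. Each node is expanded at most once, so $\sum_n\mathbb E\Phi_n\le\mathbb E|\mathcal S|$. Therefore
$$\mathbb E[\Phi_N;\Omega]\le\frac{CR^3}t\sum_n\mathbb E\Phi_n\le CR^3L^4e^{-K/2}.$$

On $\Omega$, every frontier node in the subtree of $a$ with $X<L-K$ belongs to $\mathcal S$. Sum over $a$ and apply Markov's inequality. Apart from a negligible event, the nodes with $X<L-K$ have total $\gamma$-weight at most $\frac12e^{-K/4}$. The nodes with $X>L+K$ have total $\gamma$-weight at most $kt\,e^{-L-K}R=kRe^{-K}$. All remaining nodes satisfy $|\log(1/\gamma_u)-L|\le K+\log R\le2K$. ∎

*Proof of Lemma 4.* By (1), $\tilde D_a$ is the sum over $u\in\mathcal L_a$ of the independent terms $\gamma_uZ_u/L$. For $1/L\le x\le1$, let $\tilde D^x$ keep only the terms that are at most $x$. By (B2) and flatness,
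$$\mathbb E\tilde D_a^x=\frac1L\sum_{u\in\mathcal L_a}\gamma_u\Big(\log\frac{xL}{\gamma_u}+O(1)\Big)=\hat\pi_a+O(K/L).$$
Here the exceptional nodes contribute $O(e^{-K/4})$ by Jensen's inequality, because there are at most $kt$ of them.

The bound $\mathbb P(Z>y)\le C/y$ gives $\operatorname{Var}\tilde D_a^x\le Cx/L$. It also shows that the expected number of terms above $x$ is at most $C/(Lx)$. Chebyshev's inequality proves (i).

For (ii), fix $0<\delta<\eta$ and split according to the number of terms above $\delta$.

- Two or more such terms occur with probability $O((\delta L)^{-2})$.
- If there is none, a positive loss requires $\|\tilde D^\delta-\hat\pi\|\ge\eta/2$. This has probability at most $C\eta^{-2}(\delta/L+K^2/L^2)$.
- Consider a single such term, at $u$. Apply the bounds above with $x=L^{-1/2}$. With probability $1-o(1)$, uniformly in $u$, the other terms are at most $\delta$ and their vector of sums is $\hat\pi+o(1)$. They are independent of the term at $u$, whose tail is $(1+o(1))\gamma_u/(Ly)$ for $y\ge\delta$. The loss is Lipschitz on nonnegative vectors with sum at least $1/2$. Summing over $u$, this case contributes $(J(\hat\pi)+o(1))/L$.

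Multiply by $L$, let $t\to\infty$, and then let $\delta\to0$. ∎

## C Proofs for Finite Depth

Fix $x\in(0,\infty)$, put $\theta=\Theta(x)$, and let $h/(\sigma\sqrt d)\to x$. Call a node *low* if $X\le h$ along its whole path, and *high* otherwise. An *exit node* is a high child of a low node. Let $\mathcal H$ be the information obtained by expanding all low nodes other than leaves.

Given $\mathcal H$, the subtrees of the exit nodes are independent. For an exit node $v$, Markov's inequality gives
$$\mathbb P(v\text{ leads to a leaf with }X\le m_d+y\mid\mathcal H)\le e^{m_d+y}w(v)\le d^{3/2}e^{y-h}.\tag{6}$$

**Lemma 5.** *The smallest error of an $\mathcal H$-measurable recommendation tends to $g(\theta)$.*

### C.1 Proof of Theorem 4

First let $0<x<\infty$, and write $L=\log t$.

*Lower bounds on the error.* Take $h=L+2\log d$. Give the planner $\mathcal H$ for free. Whenever it expands an exit node, reveal that node's entire subtree. If it outputs a leaf, also expand the path to that leaf.

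At most $t+d\le2t$ subtrees are opened. By (6), the probability that any of them contains a leaf with $X\le m_d+y$ is at most $2e^yd^{-1/2}$. The variable $M_d-m_d$ is tight, so the planner outputs a high optimal leaf with probability $o(1)$. The optimal leaf is low with probability $\theta+o(1)$ by (B4). This proves the bound in (a).

For (b), replace the opened subtrees by fresh independent copies. Given $\mathcal H$, the resulting tree has the original conditional law and is independent of the planner's recommendation. The preceding estimate also applies to the replacements, so the two trees have the same optimal leaf with probability $1-o(1)$. By Lemma 5, the error is at least $g(\theta)-o(1)$.

*Upper bounds on the error.* Take $h=L-4\log d$ and use the exponential clocks from Lemma 3. A known leaf $u$ now receives simulations at rate $w(u)$, with no effect. With probability at least $1-1/d$, we have $W\le d$ throughout. Hence, with probability $1-o(1)$, simulation $t$ occurs after time $t/(2d)$.

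The probability that $\sum E_u>d^2$ along some root-to-leaf path is at most $k^d2^de^{-d^2/2}$. Outside this event, every low non-leaf is expanded by time $d^2e^h=t/d^2$. So MENTS reveals $\mathcal H$ with probability $1-o(1)$. Now (B4) proves (a), and Lemma 5 proves (b).

*Endpoints.* The optimal error, the error of MENTS-MAP and the probabilities in (a) are all monotone in $t$. Continuity of $\Theta$ and $g$ then gives every claim at $x=0$ and $x=\infty$, except the upper bound in (b) at $x=0$. That bound follows from Theorem 3, by comparison with a large fixed budget.

Uniformity in $d$ follows by taking subsequences. When $d$ stays bounded, MENTS expands the whole tree with probability tending to one. ∎

### C.2 Proof of Lemma 5

**The best leaves.** For each node $u$ at level $n$, record the best leaf below $u$ as a point at position $X-m_d$. Mark the point with its root action and with whether it is low or high. Given $\mathcal G_n$, these points are independent.

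By (B3), the probability that the point of $u$ is at most $y$ tends to $1-\mathbb E\exp(-c_*w(u)Ze^y)$ as $d\to\infty$. By (B1) and (B2), as $n\to\infty$ this equals $(1+o(1))c_*e^yX(u)w(u)$, uniformly in $u$. These probabilities are uniformly small, and their sum over the subtree of $a$ tends to $c_*e^yD_a$. By (B4), such a point is low with conditional probability $\theta+o(1)$, also uniformly in $u$.

Let $d\to\infty$ and then $n\to\infty$. The Poisson limit theorem shows that the marked points converge, jointly with $D$, to processes that are independent and Poisson given $D$. The low and high points of action $a$ have respective intensities
$$\theta c_*D_ae^y\,dy\qquad\text{and}\qquad(1-\theta)c_*D_ae^y\,dy.\tag{7}$$

Fix $y$, and call a leaf *good* if $X\le m_d+y$. By the many-to-one identity, the probability that the path of some good leaf has a step larger than $d^{1/4}$ in absolute value is at most $Ce^yd^{5/2}e^{-d^{1/4}}$. With high probability, therefore, $X<h$ on the last $n$ levels of every such path. The same is true on the first $n$ levels of the tree.

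By (B5), with probability tending to one in the double limit, good leaves below the same level-$n$ node agree up to level $d-n$. They are then either all low, or all high with the same exit node.

Let $A_a$ be the minimum of $X-m_d$ over the low leaves below $a$, and define $B_a$ likewise for high leaves. Let $N_a$ count the exit nodes below $a$ that lead to a good leaf. We have shown that $\min(A_a,y)$ and $N_a$ can be read from the marked points. By (7), they have the following limits as $d\to\infty$, jointly with $D$:

- Given $D$, the variables $e^{A_a}$ are independent exponentials with rates $\theta c_*D_a$.
- Given $D$, the count $N_a$ is Poisson with mean $\lambda_a=(1-\theta)c_*D_ae^y$.

**The posterior of the high leaves.** Given $\mathcal H$, the count $N_a$ is a sum of independent indicators, whose means are uniformly $o(1)$ by (6). Let $\Lambda_a$ be the sum of these means. Then
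$$\mathbb P(N_a=0\mid\mathcal H)=e^{-\Lambda_a}+o(1),\qquad\mathbb E[(-1)^{N_a}\mid\mathcal H]=e^{-2\Lambda_a}+o(1).$$
With probability tending to one, $\mathcal H$ reveals any fixed number of levels. So $\lambda_a$ can be approximated in probability by $\mathcal H$-measurable variables. It follows that
$$\mathbb E(e^{-\Lambda_a}-e^{-\lambda_a})^2=\mathbb E(-1)^{N_a}-2\,\mathbb E[e^{-\lambda_a};N_a=0]+\mathbb Ee^{-2\lambda_a}+o(1).$$
By the Poisson limit, each of the three expectations on the right tends to $\mathbb Ee^{-2\lambda_a}$. Hence
$$\mathbb P(B_a>y\mid\mathcal H)-\exp\big(-(1-\theta)c_*D_ae^y\big)\to0$$
in probability. By monotonicity, the convergence is uniform in $y$.

**The decision.** Given $\mathcal H$, the $A_a$ are known and the $B_a$ are independent. Put $b=\arg\min_aA_a$ and $q=\exp(-(1-\theta)c_*Ze^{A_b})$. The last display gives
$$\mathbb P(a^*=a\mid\mathcal H)=q\,\mathbf 1\{a=b\}+(1-q)\pi_a+o_{\mathbb P}(1).$$
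In the limit, $b$ has conditional law $\pi$, and $\theta c_*Ze^{A_b}$ is a standard exponential independent of $(\pi,b)$. Thus $q$ has the law of $U^{(1-\theta)/\theta}$. Maximizing over $a$ and taking expectations shows that the smallest error tends to $g(\theta)$. ∎
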